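\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Solve}{\textsc{Solve}}

\begin{document}

\title{A Quasi-Polynomial Approximation Scheme for Routing with Mutual Information Accumulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the delivery of one packet from a source to a destination through $n$ relays that accumulate mutual information. Link capacities are static and arbitrary, transmissions are orthogonal, and nodes have no individual energy limits. Urgaonkar and Neely reduced the search for a minimum delay schedule in this model to $2^n$ runs of a greedy algorithm. We show that exponential time is unnecessary once any fixed relative error is allowed. For every fixed $\epsilon>0$, a deterministic algorithm finds a schedule whose delay is at most $1+\epsilon$ times the minimum in time $n^{O((\log n\log\log n)^2)}$. The algorithm rests on a structural property: an optimal route can be split so that the benefit its second part draws from its first part can be estimated from a few links. We also prove conditional lower bounds. Under the Exponential Time Hypothesis, the exact problem has no $2^{o(n)}$ algorithm, and some fixed accuracy cannot be reached in time $n^{O((\log n)^{1-\sigma})}$ for any $\sigma>0$. Under a less standard hypothesis on planted dense subgraphs, $1-\sigma$ can be replaced by $2-\sigma$, which matches the power of $\log n$ in our algorithm.
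\end{abstract}

\section{Introduction}

A receiver that uses rateless codes can keep what it learns from every transmission it overhears, and it decodes a packet once the accumulated mutual information is large enough. This shortens the delivery of a packet over a multi-hop network. It also makes routes hard to compare, because the duration of a hop depends on all the transmissions that precede it.

This paper treats the minimum delay routing problem of Urgaonkar and Neely \cite{UN}. There is one source, one destination and $n$ relays. Link capacities are fixed, one node transmits at a time, and a node may transmit for as long as needed. The main theorem of \cite{UN} says that it is optimal for each participating node to transmit only from the moment it decodes until the next participating node decodes. The optimum is therefore found by running a greedy algorithm on each of the $2^n$ sets of relays.

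Draper, Liu, Molisch and Yedidia \cite{DLMY} solve a linear program for a given decoding order and improve the order by local changes. Chen et al.\ \cite{Chen} study the analogous problem for energy accumulation. They prove the corresponding wavepath property, show that shortest paths can be arbitrarily far from optimal, and propose a heuristic. They also give hardness of approximation results. As we understand them, these concern a version in which the energy of each node is capped, a constraint that is absent here. G\'omez-Vilardeb\'o \cite{GV1,GV2} studies accumulative path weights and shows that the weight of a path can be computed by a recursion from either end. Baghaie, Krishnamachari and Molisch \cite{BKM} prove NP-completeness for unicast in a different model, with memoryless receivers, power control and a bound on the number of slots. We know of no published algorithm for the problem of \cite{UN} that runs in subexponential time and guarantees a constant factor for arbitrary capacities.

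The main obstacle is that the first half of a route acts on the second half through a vector with one entry per node. In Section \ref{sec:structure} we show that this interaction can be replaced by a combination of simple functions, one per link, whose total weight is small (Theorem \ref{thm:split}). Such a combination can be guessed by sampling links. In Section \ref{sec:algorithm} we apply this recursively and obtain our main result (Theorem \ref{thm:main}). For arbitrary capacities and any $0<\epsilon\le1$, a schedule within a factor $1+\epsilon$ of the minimum delay can be computed deterministically in time
\[
n^{O\left(\epsilon^{-3}\log^2 n\,\log^2(\epsilon^{-1}\log n)\right)} .
\]
This is quasi-polynomial for fixed $\epsilon$. It is still $2^{o(n)}$ for $\epsilon=n^{-\beta}$ with any fixed $\beta<1/3$. The improvement is asymptotic, and the constants are too large for networks of the size simulated in \cite{UN}.

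Section \ref{sec:lower} shows that little more can be expected. Under the Exponential Time Hypothesis (ETH), the error cannot be removed in subexponential time, and there is no polynomial time approximation scheme. Under a hypothesis on planted dense subgraphs that we state there, the power $2$ of $\log n$ in the exponent cannot be lowered.

Several of our tools come from earlier work. The recursion follows the recursive greedy method of Chekuri and P\'al \cite{CP}. Guessing a small sample of one side of a bilinear problem is the idea behind the algorithms of \cite{LMM,AIM}. Our dual weights correspond to the backward recursion of \cite{GV1}. To keep sampling errors from adding up over the levels of the recursion, we use a form of the Donsker--Varadhan inequality, in the spirit of the bias bounds of \cite{RZ} and the entropy argument of \cite{RT}.

\section{Network Model}

The set $V$ of nodes consists of a source $s$, a destination $d$ and $n\ge4$ relays. Let $N=n+2$. When node $u$ transmits for time $t$, every other node $v$ receives $tC_{uv}$ units of mutual information. The capacities $C_{uv}$ are nonnegative rational numbers, with $C_{uu}=0$. They need not be symmetric or come from a geometry.

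The packet size is normalized to $1$. One node transmits at a time, and a node other than $s$ may transmit only after it has received one unit in total. Let $T^*$ be the least time in which $d$ can receive one unit. We assume that some path of positive capacities leads from $s$ to $d$, so that $T^*$ is finite.

Running times omit a factor polynomial in the length of the input. We write $t^+=\max\{t,0\}$, and $\log$ has base $2$.

\section{Minimum Delay Routing}

Fix $0<\epsilon\le1$ and let $\delta=1/\lceil20/\epsilon\rceil$. We begin with two adjustments of the network.

First, rescale time so that the largest bottleneck capacity of a path from $s$ to $d$ is $1$. Then
\begin{equation}
1\le T^*\le N-1. \label{eq:range}
\end{equation}
Forwarding along that path gives the upper bound. For the lower bound, consider the nodes reachable from $s$ over links of capacity greater than $1$. The destination is not among them, and the first node outside this set to decode has received information at rate at most $1$.

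Second, replace $C_{uv}$ by $\max\{C_{uv},\delta/N\}$ for all $u\ne v$. In the rest of this section $C$ denotes the raised capacities, while $T^*$ keeps its value from (\ref{eq:range}). We undo this change at the end.

\subsection{Timeslot and Transmission Structure}

A \emph{schedule} is a finite sequence of slots. Each slot has one transmitter and a length, which may be zero. The \emph{load} $x$ of a schedule gives the total time $x(u)$ for which each node $u$ transmits. Node $v$ then receives $(xC)(v)=\sum_u x(u)C_{uv}$. For a function $w$ on $V$ we write $x\cdot w=\sum_u x(u)w(u)$.

Our algorithm builds a schedule in pieces. A piece is specified by a \emph{task} $\tau=(a,b,r,c)$. Here $a$ is a start node and $b$ is a target node. The \emph{demand} $r(v)\in[0,1]$ is the information that $v$ still lacks, with $r(a)=0$. The \emph{price} $c(u)\le1$ applies to a unit of time used by $u$, and it may be negative.

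A schedule is \emph{valid} for $\tau$ if $b$ receives at least $r(b)$, and the transmitter $u$ of each slot of positive length has received at least $r(u)$ before that slot. The original problem is the task $\tau_0$ with $a=s$, $b=d$, all prices equal to $1$, and $r(v)=1$ for $v\neq s$.

\subsection{Problem Formulation}

We measure the algorithm against routes whose relays must collect slightly more than their demands. Let $a=v_0,v_1,\ldots,v_\ell=b$ be distinct nodes. Put $\rho_j=r(v_j)+\delta$ for $1\le j<\ell$, and $\rho_\ell=r(b)$. Consider the linear program
\begin{align}
\textrm{Minimize:}\quad&\sum_{i=0}^{\ell-1}c(v_i)^+x_i\nonumber\\
\textrm{Subject to:}\quad&\sum_{i<j}x_iC_{v_iv_j}\ge\rho_j\qquad(1\le j\le\ell),\nonumber\\
&x_i\ge0\qquad(0\le i<\ell).\label{eq:lp}
\end{align}
The list of nodes together with a feasible solution is a \emph{padded route} with $\ell$ hops, and the objective is its \emph{cost}. The demand of the target is not padded. This lets us use the same $\delta$ at every level of the recursion.

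For $k\ge1$, let $B_k(\tau)$ be the least cost of a padded route with at most $k$ hops. It exists because all links have positive capacity, and it is $0$ when $r(b)=0$. We have
\begin{equation}
B_k(\tau_0)\le(1+\delta)T^*\qquad\text{for }k\ge N-1. \label{eq:top}
\end{equation}
To see this, list the transmitters of an optimal schedule in the order of their first transmissions, append $d$, and multiply the load by $1+\delta$.

\subsection{Characterizing the Optimal Solution of (\ref{eq:lp})}
\label{sec:structure}

A \emph{link} is an ordered pair $f=(u',v)$ of distinct nodes. Its \emph{link function} is
\[
g_f(u)=\min\{1,\;C_{uv}/C_{u'v}\},\qquad u\in V .
\]

\begin{thm}\label{thm:split}
Let $0<\eta\le1/2$ and $k\ge1$. Let $\tau=(a,b,r,c)$ be a task with $r(b)>0$, and put $B=B_{2k}(\tau)$. There are a set $J\subseteq V\setminus\{a\}$, a node $z\in J$, a number $G$, and a function $w=\sum_fq_fg_f$ with $q_f\ge0$ and
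\begin{equation}
\sum_fq_f\le\frac2\delta\Big(1+\ln\frac1\eta\Big),\label{eq:weight}
\end{equation}
such that the following hold.
\begin{enumerate}
\item[(a)] The task $(a,z,r,c)$ has a padded route with at most $k$ hops whose load $x$ satisfies
\[
x\cdot c^+\le(1+\eta)B,\qquad x\cdot(c-w)^+\le(1+\eta)B-G .
\]
\item[(b)] Let $x'\ge0$ be any load such that $(x'C)(v)\le r(v)$ for all $v\in J$, with equality at some $z'\in J$. Then
\[
B_k\big(z',b,(r-x'C)^+,c\big)\le G-x'\cdot w .
\]
\end{enumerate}
\end{thm}

The set $J$ is the second half of an optimal route. Part (b) says that each unit of time used by $u$ saves $w(u)$ from a budget $G$ for the second half. This holds for every load that stops when $J$ is first reached, whether or not it follows the optimal route. Part (a) says that $J$ can be reached cheaply when these savings are subtracted from the prices. So the two halves can be solved one after the other once $w$ is known. The bound (\ref{eq:weight}) does not depend on the network or on $k$, and this is what allows $w$ to be guessed.

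The proof uses a lemma about the greedy rule of \cite{Chen,UN}. It says that one dual solution bounds the cost of that rule for all demands at once. Given a list of nodes, we abbreviate $C_{v_iv_j}$ to $C_{ij}$.

\begin{lem}\label{lem:greedy}
Let $v_0,\ldots,v_\ell$ be distinct nodes, let $y_1,\ldots,y_\ell\ge0$, and give $v_i$ the price $c_i=\sum_{j>i}C_{ij}y_j$. Fix $i$ and any demands $\rho'_{i+1},\ldots,\rho'_\ell\ge0$. There is a sublist from $v_i$ to $v_\ell$, with transmission times, in which every node after the first receives at least its demand from its predecessors, and whose cost is at most $\sum_{j>i}y_j\rho'_j$.
\end{lem}

\begin{IEEEproof}[Proof of Lemma \ref{lem:greedy}]
We use downward induction on $i$. The case $i=\ell$ is trivial. Otherwise let $v_i$ transmit for time $t=\min_{j>i}\rho'_j/C_{ij}$, and let $j'$ attain the minimum. The new demands $\rho''_j=\rho'_j-tC_{ij}$ are nonnegative, and $\rho''_{j'}=0$. This transmission costs $c_it=\sum_{j>i}y_j(\rho'_j-\rho''_j)$. By induction we can continue from $v_{j'}$ at cost at most $\sum_{j>j'}y_j\rho''_j\le\sum_{j>i}y_j\rho''_j$. Adding the two costs gives the claim.
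\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:split}]
Among the padded routes of cost $B$ with at most $2k$ hops, take one with the fewest hops. Call its nodes $v_0,\ldots,v_\ell$ and its times $x_0,\ldots,x_{\ell-1}$, and put $c_i=c(v_i)^+\le1$. We have $\ell\ge1$ because $r(b)>0=r(a)$. Also $x_0>0$ because $\rho_1>0$. Every other $x_i$ is positive too, since a silent relay could be deleted.

By duality and complementary slackness in (\ref{eq:lp}), there are $y_1,\ldots,y_\ell\ge0$ with
\begin{equation}
c_i=\sum_{j>i}C_{ij}y_j\quad(0\le i<\ell),\qquad B=\sum_jy_j\rho_j,\label{eq:dual}
\end{equation}
and constraint $j$ is tight whenever $y_j>0$.

\emph{A bound on the capacities.} For $i<j$, let $\rho^i_j=(\rho_j-\sum_{p<i}x_pC_{pj})^+$ be the padded demand that remains at $v_j$ when $v_i$ starts. If $y_j>0$, tightness gives $\rho^i_j=\sum_{i\le p<j}x_pC_{pj}$. Together with (\ref{eq:dual}), this shows that
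\[
B=\sum_{p<i}c_px_p+\sum_{p>i}y_p\rho^i_p .
\]
Fix $i<j$ and form another route. Keep $x_0,\ldots,x_{i-1}$. Let $v_i$ transmit for time $2/C_{ij}$, which meets the demand $\rho_j\le2$. Then continue from $v_j$ by Lemma \ref{lem:greedy} with the demands $\rho^i_p$, $p>j$. The result is a padded route with at most $2k$ hops and cost at most
\[
\sum_{p<i}c_px_p+\frac2{C_{ij}}+\sum_{p>j}y_p\rho^i_p .
\]
This cannot be less than $B$. Hence
\begin{equation}
C_{ij}\sum_{i<p\le j}y_p\rho^i_p\le2\qquad(i<j).\label{eq:shortcut}
\end{equation}

\emph{The split.} Let $j_0=\lceil\ell/2\rceil$, $J=\{v_j:j\ge j_0\}$ and $G=\sum_{j\ge j_0}y_j\rho_j$. Call an index $i<j_0$ \emph{fast} if $\eta BC_{ij}>1$ for some $j\ge j_0$.

Run the route from its beginning, and stop as soon as some node $z\in J$ has received its unpadded demand $r(z)$. Make one change: if the turn of a fast index comes before the stop, let that node keep transmitting until the stop. It then transmits for time less than $\eta B$, since all demands are at most $1$. If no fast index gets a turn, the run stops no later than the end of the turn of $v_{j_0-1}$.

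The nodes that transmitted, followed by $z$, form a padded route for $(a,z,r,c)$ with at most $j_0\le k$ hops. If the run stops at time zero, we take the route $a,z$ with time zero. Let $x$ be the load of this route. Let $P$ be the set of indices that are not fast and that transmitted for a positive time. Each $i\in P$ has $x(v_i)\le x_i$, and all its predecessors transmitted for their original times.

\emph{The function $w$.} If $P$ is empty, take $w=0$. Otherwise, for $j\ge j_0$ let $\kappa_j=\max_{i\in P}C_{ij}$, and let $f_j=(v_i,v_j)$ be a link that attains this maximum. Define
\[
w(u)=\sum_{j\ge j_0}y_j\kappa_j\,g_{f_j}(u)=\sum_{j\ge j_0}y_j\min\{\kappa_j,C_{uv_j}\}.
\]
In both cases,
\begin{equation}
w(u)\le\sum_{j\ge j_0}y_jC_{uv_j}\ \text{ for all }u,\quad\text{with equality for }u=v_i,\ i\in P.\label{eq:w}
\end{equation}

We check (\ref{eq:weight}) when $P$ is nonempty. By (\ref{eq:dual}), $y_\ell\kappa_\ell\le1$. For $j_0\le j<\ell$, put $Y_j=y_{j_0}+\cdots+y_j$. When a node $v_i$ with $i\in P$ starts, no node of $J$ has received its unpadded demand. Thus $\rho^i_p\ge\delta$ for $j_0\le p<\ell$. From (\ref{eq:shortcut}), the definition of $P$, and (\ref{eq:dual}), respectively, we get
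\[
\delta Y_j\kappa_j\le2,\qquad\eta B\kappa_j\le1,\qquad\delta Y_j\le B .
\]
If $B=0$, then $y_j=0$ for $j_0\le j<\ell$ and (\ref{eq:weight}) holds. If $B>0$, comparison with the integral of a nonincreasing function gives
\[
\sum_{j_0\le j<\ell}y_j\kappa_j\le\int_0^{B/\delta}\min\Big\{\frac1{\eta B},\frac2{\delta t}\Big\}\,dt=\frac2\delta\Big(1+\ln\frac1{2\eta}\Big).
\]
Adding $y_\ell\kappa_\ell\le1\le(2/\delta)\ln2$ proves (\ref{eq:weight}).

\emph{Part (a).} A fast node contributes at most $\eta B$ to each of the two sums. The indices in $P$ contribute at most $B$ to the first. For $i\in P$, (\ref{eq:dual}) and (\ref{eq:w}) give
\[
\big(c(v_i)-w(v_i)\big)^+\le c_i-w(v_i)=\sum_{i<j<j_0}C_{ij}y_j .
\]
So the contribution of $P$ to the second sum is at most
\[
\sum_{j<j_0}y_j\sum_{i<j}x_iC_{ij}=\sum_{j<j_0}y_j\rho_j=B-G.
\]

\emph{Part (b).} Let $z'=v_i$, where $i\ge j_0$. The numbers $\rho'_j=\rho_j-(x'C)(v_j)$, $j\ge j_0$, are nonnegative. For $j>i$ they are the right-hand sides of (\ref{eq:lp}) for the new task. Lemma \ref{lem:greedy} gives a padded route with at most $\ell-j_0\le k$ hops and cost at most
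\[
\sum_{j>i}y_j\rho'_j\le\sum_{j\ge j_0}y_j\rho'_j\le G-x'\cdot w,
\]
where the last step uses (\ref{eq:w}).
\end{IEEEproof}

\subsection{A Recursive Greedy Algorithm}
\label{sec:algorithm}

\begin{thm}\label{thm:main}
For every network in the model of Section II and every $0<\epsilon\le1$, a deterministic algorithm computes a valid schedule of delay at most $(1+\epsilon)T^*$ in time
\[
n^{O\left(\epsilon^{-3}\log^2 n\,\log^2(\epsilon^{-1}\log n)\right)} .
\]
\end{thm}

The algorithm guesses $z$ and a sample of links that represents $w$. It solves the first half at the reduced prices, and then solves the second half with the demands that actually remain.

There is one difficulty. The first recursive call may favor nodes at which the sample overestimates $w$, and this can happen at every level. Taking samples large enough to make all these errors negligible would cost another factor of $\log n$ in the exponent. Instead, each call returns a probability distribution over schedules, and we give a small discount to distributions that spread their load over many nodes. If the answer depends strongly on the sample, averaging over the samples spreads the load, and the discount pays for the error.

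We use the parameters
\begin{gather*}
L=\lceil\log N\rceil,\qquad\eta=\delta/L,\qquad K=\lceil1+\ln(1/\eta)\rceil,\qquad m=8LK^2/\delta^3,\\
\lambda=\frac{\delta}{2LK},\qquad\gamma=\lambda K=\frac\delta{2L},\qquad X=N/\delta,\qquad\xi=\delta/2^L .
\end{gather*}
For a multiset $S$ of links, let $w_S=\delta\lambda\sum_{f\in S}g_f$. For a real price $c$ and a time $t\in[0,X]$, define the discounted cost
\begin{equation}
\Psi(c,t)=\max_{\theta\ge0}\Big\{\theta t-\lambda Xe^{-c/\lambda}\big(e^{\theta/\lambda}-1\big)\Big\}.\label{eq:psi}
\end{equation}
Let $\mu$ be a distribution over schedules with $2^h$ slots, each of length at most $X$. Write $\bar x_\mu(p,u)$ for the expected time for which $u$ transmits in slot $p$. The \emph{score} of $\mu$ at prices $c$ is
\[
\Phi_h(c,\mu)=\sum_{p=1}^{2^h}\sum_{u\in V}\Psi\big(c(u)-h\gamma,\;\bar x_\mu(p,u)\big).
\]

For $0\le h\le L$ and $\tau=(a,b,r,c)$, the procedure $\Solve(h,\tau)$ returns an explicitly listed distribution over schedules with $2^h$ slots.
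\begin{enumerate}
\item If $r(b)=0$, return the schedule whose slots all have length zero. Otherwise, if $h=0$, return the schedule in which $a$ transmits for time $r(b)/C_{ab}$.
\item Otherwise start with an empty pool. For every node $z$ and every multiset $S$ of at most $m$ links, put $c_S=c-\gamma-w_S$ and call $\Solve(h-1,(a,z,r,c_S))$.
\item Do the following for every schedule in the support of one of these answers, and every node $z'$ that receives at least $r(z')$ in that schedule. Cut the schedule at the first moment at which $z'$ has received $r(z')$, by shortening the current slot and giving later slots length zero. Let $x'$ be the load of the cut schedule. Call $\Solve(h-1,(z',b,(r-x'C)^+,c))$. Append each schedule in the support of the answer to the cut schedule, and add the results to the pool.
\item Return a distribution on the pool that is supported on at most $2N^2+1$ schedules and whose score $\Phi_h(c,\cdot)$ is within $\xi$ of the minimum over all distributions on the pool.
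\end{enumerate}
The full algorithm calls $\Solve(L,\tau_0)$, takes the shortest schedule in the support of the answer, and multiplies its slot lengths by $1/(1-2\delta)$.

The analysis needs two lemmas, which are proved in Appendices A and B.

\begin{lem}\label{lem:sample}
Let $w=\sum_fq_fg_f$, where $q_f\ge0$ and (\ref{eq:weight}) holds. There is a random multiset $S$ of at most $m$ links such that, for every node $u$,
\[
\Pr[\,w_S(u)+\gamma<w(u)\,]\le\eta,\qquad\E\,e^{w_S(u)/\lambda}\le e^{(1+\delta)^2w(u)/\lambda}.
\]
\end{lem}

\begin{lem}\label{lem:psi}
(i) The maximum in (\ref{eq:psi}) is attained at some $\theta\in[0,c^+]$, and $0\le\Psi(c,t)\le c^+t$. The function $\Psi$ is nondecreasing in both arguments and convex in $t$.

(ii) Let $t\in[0,X]$ and $Z$ be random variables with finitely many values, not necessarily independent. If $\zeta\ge0$ and $\E e^{Z/\lambda}\le e^{\zeta/\lambda}$, then
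\[
\Psi(c,\E t)\le\E\,\Psi(c-Z,t)+\zeta\,\E t .
\]
\end{lem}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Every schedule that $\Solve$ produces is valid for its task. This is clear in Step 1. In Step 3, cutting a schedule does not invalidate any transmission, and the second call is given exactly the remaining demands. Every slot has length at most $X$, since all capacities of links are at least $\delta/N$.

Let $R_h=(1+\delta)^2(1+\eta)^{2h}$. We prove by induction on $h$ that, for every task $\tau=(a,b,r,c)$,
\begin{equation}
\Phi_h\big(c,\Solve(h,\tau)\big)\le R_hB_{2^h}(\tau)+(2^h-1)\xi.\label{eq:inv}
\end{equation}
If $r(b)=0$, the score is zero. If $h=0$ and $r(b)>0$, the score is at most $c(a)^+r(b)/C_{ab}=B_1(\tau)$ by Lemma \ref{lem:psi}(i).

Now let $h\ge1$ and $r(b)>0$. Put $k=2^{h-1}$ and $B=B_{2k}(\tau)$, and take $J,z,G,w$ from Theorem \ref{thm:split}. Define a distribution $\mu$ on the pool as follows.
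\begin{itemize}
\item Draw $S$ as in Lemma \ref{lem:sample}.
\item Draw a schedule from the answer $\mu_S$ of Step 2 for $z$ and $S$.
\item Cut it at the first moment at which some node $z'\in J$ has received its demand. Such a moment exists because $z\in J$. Let $x'$ be the resulting load.
\item Draw the second half from the answer of the corresponding call in Step 3.
\end{itemize}
Information accumulates continuously, so $x'$ and $z'$ satisfy the hypothesis of Theorem \ref{thm:split}(b). Let $H=\E[x'\cdot w]\ge0$.

\emph{The first $k$ slots.} Fix $p\le k$ and $u\in V$. Let $t_S$ be the conditional expectation, given $S$, of the time for which $u$ transmits in slot $p$ of the cut schedule. Then $\E t_S=\bar x_\mu(p,u)$ and $t_S\le\bar x_{\mu_S}(p,u)$. Apply Lemma \ref{lem:psi}(ii) to $t_S$ with $Z=w_S(u)$ and $\zeta=(1+\delta)^2w(u)$. Since $c(u)-h\gamma-w_S(u)=c_S(u)-(h-1)\gamma$, monotonicity gives
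\[
\Psi\big(c(u)-h\gamma,\bar x_\mu(p,u)\big)\le\E\,\Psi\big(c_S(u)-(h-1)\gamma,\bar x_{\mu_S}(p,u)\big)+(1+\delta)^2w(u)\,\bar x_\mu(p,u).
\]
Summing over $p\le k$ and $u$, the first $k$ slots contribute at most $\E\,\Phi_{h-1}(c_S,\mu_S)+(1+\delta)^2H$ to the score of $\mu$.

We always have $c_S(u)\le c(u)$. By Lemma \ref{lem:sample}, $c_S(u)\le c(u)-w(u)$ except with probability at most $\eta$. The route in Theorem \ref{thm:split}(a), with load $x$, is a padded route at any prices. Therefore
\[
\E\,B_k(a,z,r,c_S)\le x\cdot(c-w)^++\eta\,x\cdot c^+\le(1+\eta)^2B-G .
\]
By the induction hypothesis, the first $k$ slots contribute at most
\begin{equation}
R_{h-1}\big((1+\eta)^2B-G\big)+(1+\delta)^2H+(k-1)\xi.\label{eq:left}
\end{equation}

\emph{The last $k$ slots.} Since $\Psi$ is convex in time and nondecreasing in price, these slots contribute at most the expected value of $\Phi_{h-1}(c,\cdot)$ at the answer of the second call. By the induction hypothesis and Theorem \ref{thm:split}(b), this is at most
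\begin{equation}
R_{h-1}(G-H)+(k-1)\xi.\label{eq:right}
\end{equation}

Add (\ref{eq:left}) and (\ref{eq:right}). The terms in $G$ cancel, and the coefficient of $H$ is $(1+\delta)^2-R_{h-1}\le0$. So $\Phi_h(c,\mu)\le R_hB+(2k-2)\xi$. Step 4 loses at most another $\xi$, which proves (\ref{eq:inv}).

\emph{The delay.} By (\ref{eq:top}) and (\ref{eq:inv}), the answer to $\Solve(L,\tau_0)$ has score at most $e^{5\delta}T^*+\delta$. All prices in this score equal $1-L\gamma=1-\delta/2$. Taking $\theta=1-2\delta$ in (\ref{eq:psi}), and using $\lambda X\le N$, $\delta/\lambda=2LK$ and $e^{-K}\le\delta$, we get
\[
\Psi(1-\delta/2,t)\ge(1-2\delta)t-\lambda Xe^{-\delta/\lambda}\ge(1-2\delta)t-N\delta^{2L}.
\]
There are $2^LN$ pairs $(p,u)$, and $2^LN^2\delta^{2L}\le(8\delta^2)^L\le\delta$. Since $T^*\ge1$ and $\delta\le1/20$, the expected length of a schedule drawn from the answer is at most
\[
\frac{e^{5\delta}T^*+2\delta}{1-2\delta}\le e^{10\delta}T^*<2N .
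\]
The shortest schedule in the support obeys the same bound. During it, the increase of the capacities gives any node at most $2N\cdot\delta/N=2\delta$ extra units. Stretching it by $1/(1-2\delta)$ therefore makes it valid for the original capacities. Its delay is then at most $e^{13\delta}T^*\le(1+20\delta)T^*\le(1+\epsilon)T^*$.

\emph{The running time.} Each call makes $N^{O(m)}$ recursive calls and has a pool of size $N^{O(m)}$. The depth is $L$, so there are $N^{O(mL)}$ calls in all.

To carry out Step 4, restrict $\theta$ in (\ref{eq:psi}) to the multiples of $\xi/(8N^2X)$ in $[0,c^+]$, and round the subtracted term to within $\xi/(8N^2)$. The subtracted term increases with $\theta$, so each value of $\Psi$ changes by at most $\xi/(4N^2)$. There are at most $2N^2$ pairs $(p,u)$, so each score changes by at most $\xi/2$. Minimizing the modified score is a linear program whose size is polynomial in $N/\delta$ and the size of the pool. The score depends only on the vector $\bar x_\mu$. Carath\'eodory's theorem, applied by Gaussian elimination, then reduces the support to at most $2N^2+1$ schedules.

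The numbers involved stay short. Counting the transmissions that precede the current task, each slot of positive length ends exactly when some node has received one unit. So the slot lengths solve a triangular linear system of order at most $2^L$ whose coefficients are capacities. Each price is a sum of $O(mL)$ simple rational terms. The total time is thus $N^{O(mL)}$, and $mL=8L^2K^2/\delta^3$ gives the stated bound.
\end{IEEEproof}

Theorem \ref{thm:main} also covers the minimum energy problem with a delay constraint from \cite{UN} when rates are linear in power and powers are unbounded. In that case the information a node receives depends only on the energies spent, and any positive deadline can be met by raising all powers. Energy then plays the role of time.

\section{Lower Bounds on the Running Time}
\label{sec:lower}

\subsection{Worst Case Networks}

ETH states that 3SAT formulas with $\nu$ variables cannot be decided in time $2^{o(\nu)}$. By \cite{IPZ}, it implies the same with $\nu$ counting variables and clauses together. It also implies that 3-colorability of graphs with $k$ vertices cannot be decided in time $2^{o(k)}$.

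\begin{thm}\label{thm:eth}
The following hold even for symmetric capacities.
\begin{enumerate}
\item[(a)] Computing $T^*$ is NP-hard. Under ETH, it cannot be done in time $2^{o(n)}$.
\item[(b)] There is $\epsilon_0>0$ such that, under ETH, $T^*$ cannot be approximated within a factor $1+\epsilon_0$ in time $n^{O((\log n)^{1-\sigma})}$ for any fixed $\sigma>0$.
\end{enumerate}
\end{thm}

We reduce from \emph{free games}. Such a game has $k$ questions for each of two players, a finite set of answers, and payoffs $\pi(i,j,a,b)\in[0,1]$. Its value is
\[
\omega=\max_{a_1,\ldots,a_k,\,b_1,\ldots,b_k}\ \frac1{k^2}\sum_{i,j}\pi(i,j,a_i,b_j).
\]
Games in which the players have different numbers of questions or answers take this form after duplicating questions and answers. Aaronson, Impagliazzo and Moshkovitz \cite[Theorem 6]{AIM} prove the following for some constant $\epsilon_1>0$. In time $2^{\tilde O(\sqrt\nu)}$, a 3SAT instance of size $\nu$ reduces to estimating, within $\pm\epsilon_1$, the value of a free game of size $2^{\tilde O(\sqrt\nu)}$. Here $\tilde O$ hides polylogarithmic factors.

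\begin{IEEEproof}[Proof of Theorem \ref{thm:eth}]
Given a game, form the layers
\[
\{s\},\ U_1,\ldots,U_k,\ W_0,\ W_1,\ldots,W_k,\ \{d\}.
\]
The layer $W_0$ is a single node. For $1\le i,j\le k$, the layer $U_i$ has a node $u_{i,a}$ for each answer $a$, and $W_j$ has a node $v_{j,b}$ for each answer $b$. Nodes in consecutive layers are joined with capacity $1$. The nodes $u_{i,a}$ and $v_{j,b}$ are joined by a weak link of capacity $\pi(i,j,a,b)/(5k)$. All other capacities are zero. We claim that
\begin{equation}
T^*=2k+2-k\omega/5.\label{eq:game}
\end{equation}

For the upper bound, forward the packet through the nodes given by optimal answers. For $1\le j\le k$, the node in $W_{j-1}$ transmits for time $1-\sum_i\pi(i,j,a_i,b_j)/(5k)$. Every other hop takes time $1$.

For the lower bound, let $x$ be the load of an optimal schedule. Its length is at most $2k+2\le4k$, so the weak links give any node at most $4/5$. The layers are therefore first reached in order. It follows that each of $\{s\},U_1,\ldots,U_k,W_k$ has load at least $1$. Let $v_{j,b_j}$ be the first node of $W_j$ to decode. Then $W_{j-1}$ has load at least $1-\sum_{i,a}x(u_{i,a})\pi(i,j,a,b_j)/(5k)$. Adding the loads of all layers,
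\[
T^*\ge k+2+\sum_{i,a}x(u_{i,a})\Big(1-\frac1{5k}\sum_j\pi(i,j,a,b_j)\Big)\ge2k+2-\frac1{5k}\sum_i\max_a\sum_j\pi(i,j,a,b_j).
\]
The last expression is at least $2k+2-k\omega/5$, which proves (\ref{eq:game}).

For (a), let the questions be the vertices of a graph and the answers be three colors. The payoff is $0$ if $i=j$ and $a\ne b$, or if $ij$ is an edge and $a=b$. Otherwise it is $1$. Then $\omega=1$ exactly when the graph is 3-colorable, and $n=6k+1$.

For (b), take $\epsilon_0=\epsilon_1/20$. By (\ref{eq:game}) and $T^*\le4k$, a $(1+\epsilon_0)$-approximation of $T^*$ determines $\omega$ within $\epsilon_1$. We may assume $\sigma<1$. Since $\log n=\tilde O(\sqrt\nu)$, the stated running time would decide 3SAT in time $2^{\tilde O(\nu^{1-\sigma/2})}$, contrary to ETH.
\end{IEEEproof}

\subsection{Random Networks}

The network above uses accumulation at a single distance scale. Using about $\log n$ scales gives a stronger bound, but we can prove it only under a different assumption.

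Let $M=2^D$, fix constants $A>1$ and $0<\beta<1$, and put $p=D^{\beta-1}$. Take classes $V_1,\ldots,V_M$ of $M^3$ vertices each. In the \emph{null model}, vertices in different classes are adjacent independently with probability $p$. In the \emph{planted model}, one vertex is chosen uniformly from each class, and the probability is raised to $Ap$ for pairs of chosen vertices. This is a multipartite form of the planted dense subgraph problem studied in \cite{HWX}.

Our \emph{planted hypothesis} is that, for all such $A$ and $\beta$, no algorithm running in time $M^{o(p^{-1}\log M)}$ distinguishes the two models with error probability $o(1)$. The exponent is that of an exhaustive search for a dense set of $\Theta(p^{-1}\log M)$ vertices. The hypothesis is a sparse analogue of the assumption that detecting a planted clique takes time $M^{\Omega(\log M)}$. It is less standard than ETH, and we do not derive it from ETH.

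Turn the graph into a network with $n=M^4$ relays by adding $V_0=\{s\}$ and $V_{M+1}=\{d\}$. For $u\in V_i$ and $v\in V_j$, let $C_{uv}=1/|i-j|$ if $|i-j|=1$ or $uv$ is an edge. Let $C_{uv}=0$ otherwise.

\begin{thm}\label{thm:planted}
There is an absolute constant $c_0>0$ such that, with probability $1-o(1)$ as $M\to\infty$,
\[
T^*\ge\frac{c_0M}{D^\beta}\ \text{ in the null model},\qquad T^*\le\frac{7M}{AD^\beta}\ \text{ in the planted model}.
\]
Consequently, under the planted hypothesis, $T^*$ cannot be approximated within any constant factor in time $n^{O((\log n)^{2-\sigma})}$ for any fixed $\sigma>0$.
\end{thm}

The proof is in Appendix C.

\section{Conclusions}

We showed that minimum delay routing with mutual information accumulation, in the model of \cite{UN}, has a deterministic quasi-polynomial approximation scheme for arbitrary link capacities. The key fact is that the two halves of an optimal route interact through a combination of link functions of small total weight. For small fixed accuracy, the best power of $\log n$ in the exponent lies between $1$ and $2$ under ETH, and it equals $2$ under the planted hypothesis. Whether ETH alone forces the power $2$ remains open. Lemma \ref{lem:greedy} relies on the freedom to skip relays and to extend transmissions, so our results do not cover broadcast or individual energy limits.

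\section*{Appendix A\\Proof of Lemma \ref{lem:sample}}

Make $m$ independent draws. Each gives the link $f$ with probability $(1+\delta)q_f/(\delta\lambda m)$, and gives nothing with the remaining probability. This is possible because $\delta\lambda m=4K/\delta$ and $\sum_fq_f\le2K/\delta$.

Fix $u$. Let $Y\in[0,1]$ equal $g_f(u)$ if a given draw yields $f$, and $0$ if it yields nothing. Then $m\,\E Y=(1+\delta)w(u)/(\delta\lambda)$. By convexity, $\E e^{\theta Y}\le\exp((e^\theta-1)\E Y)$ for every real $\theta$. Taking $\theta=\pm\delta$ and using independence,
\[
\E\,e^{\pm w_S(u)/\lambda}\le\exp\Big((e^{\pm\delta}-1)\frac{(1+\delta)w(u)}{\delta\lambda}\Big).
\]
The inequality $e^\delta-1\le\delta(1+\delta)$ gives the second claim. The inequality $e^{-\delta}-1\le-\delta/(1+\delta)$ gives $\E\,e^{(w(u)-w_S(u))/\lambda}\le1$. By Markov's inequality, $w(u)-w_S(u)>\gamma$ has probability at most $e^{-\gamma/\lambda}=e^{-K}\le\eta$.

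\section*{Appendix B\\Proof of Lemma \ref{lem:psi}}

(i) The expression in braces in (\ref{eq:psi}) vanishes at $\theta=0$ and is at most $\theta t$. Its derivative in $\theta$ is $t-Xe^{(\theta-c)/\lambda}$, which is nonpositive for $\theta\ge c$. This gives the first two claims. For each $\theta\ge0$, the expression is affine in $t$ and nondecreasing in both $t$ and $c$. This gives the others.

(ii) Let $\theta$ attain $\Psi(c,\E t)$. If $\theta\le\zeta$, then $\Psi(c,\E t)\le\zeta\,\E t$, and the claim follows from $\Psi\ge0$. Otherwise use $\theta-\zeta$ in the definition of $\Psi(c-Z,t)$:
\begin{align*}
\E\,\Psi(c-Z,t)&\ge(\theta-\zeta)\E t-\lambda Xe^{-c/\lambda}\,\E\big[e^{Z/\lambda}\big]\big(e^{(\theta-\zeta)/\lambda}-1\big)\\
&\ge(\theta-\zeta)\E t-\lambda Xe^{-c/\lambda}\big(e^{\theta/\lambda}-e^{\zeta/\lambda}\big)\\
&\ge\Psi(c,\E t)-\zeta\,\E t .
\end{align*}

\section*{Appendix C\\Proof of Theorem \ref{thm:planted}}

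Throughout, $M$ is large. Note that $pD=D^\beta$.

\emph{The planted model.} For $\sqrt M<j\le M$, let $Z_j$ be the sum of $1/h$ over the integers $h\in[M^{1/4},M^{1/2}]$ for which the chosen vertices of $V_{j-h}$ and $V_j$ are adjacent. Its mean is $(1+o(1))AD^\beta(\ln2)/4$, and $(\ln2)/4>1/6$. The sum of $1/h^2$ over this range is $O(M^{-1/4})$. By Hoeffding's inequality and a union bound, all $Z_j$ are at least $AD^\beta/6$ with probability $1-o(1)$.

Let $s$ and the chosen vertices transmit in order. Those in classes $j\le\sqrt M$ and $j=M$ use time $1$, and the others use time $6/(AD^\beta)<1$. This schedule is valid, and its length is at most $7M/(AD^\beta)$.

\emph{Edge counts in the null model.} For vertex sets $Q$ and $Q'$, let $e(Q,Q')$ count the edges $uv$ with $u\in Q$, $v\in Q'$ and $u$ in a lower class than $v$. A Chernoff bound gives $\Pr[e(Q,Q')\ge2p|Q||Q'|+t]\le e^{-t}$. Since $2\ln n<6D$, a union bound shows that, with probability $1-o(1)$,
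\[
e(Q,Q')\le2p|Q||Q'|+6D(|Q|+|Q'|)\qquad\text{for all }Q,Q'.
\]
Assume this holds. Let $\tilde x$ and $\tilde y$ be vertex weights with values in $[0,a]$ and $[0,b]$, and with totals $|\tilde x|$ and $|\tilde y|$. Integrating over their level sets gives
\begin{equation}
\sum_{uv}\tilde x(u)\tilde y(v)\le2p|\tilde x||\tilde y|+6D\big(b|\tilde x|+a|\tilde y|\big),\label{eq:mix}
\end{equation}
where the sum is over edges with $u$ in the lower class.

\emph{Records.} Take a valid schedule with load $x$ and length $T=\theta M$. We may assume $\theta\le1/20$, since otherwise the bound holds. Let $j(v)$ be the class of $v$. Each time the highest class containing a decoded node increases, choose a decoded node $v$ of the new highest class and call it a \emph{record}. Let $y(v)$ be the size of the increase. The intervals $I_v=(j(v)-y(v),j(v)]$ partition $(0,M+1]$. Before decoding, $v$ hears only classes up to $j(v)-y(v)$.

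Call a record $v$ \emph{crowded} if, for some $h\ge y(v)$, the classes in $[j(v)-h,j(v)]$ have total load greater than $10\theta h$. We use the covering argument from the Hardy--Littlewood maximal inequality. Choose one such interval for each crowded record; it contains $I_v$. A minimal subfamily with the same union covers no point more than twice, so the union has length at most $2T/(10\theta)=M/5$. Hence the values $y(v)$ of the other records sum to at least $4M/5$.

An uncrowded record hears the preceding class only if $y(v)=1$, and then receives at most $10\theta\le1/2$ from it. So it receives at least $1/2$ over edges of the graph. Therefore
\begin{equation}
\frac{2M}5\le\sum_{uv}\frac{x(u)y(v)}{h},\qquad h=j(v)-j(u),\label{eq:flow}
\end{equation}
where the sum is over edges $uv$ such that $v$ is an uncrowded record and $h\ge y(v)$. Every such pair has $x(u)\le10\theta h$.

\emph{Bounding the sum.} Group the pairs by their scale $i\in\{0,\ldots,D-1\}$, defined by $2^i\le h<2^{i+1}$. We consider three kinds of pairs.
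\begin{enumerate}
\item Pairs with $y(v)>h/D^2$. A given $v$ occurs in such pairs at $O(\log D)$ scales. At each scale the sum of $x(u)/h$ is at most $20\theta$, because $v$ is uncrowded. These pairs contribute $O(T\log D)$.
\item Pairs with $x(u)>\theta h/D^2$. A given $u$ occurs in such pairs at $O(\log D)$ scales. At scale $i$ the intervals $I_v$ are disjoint and lie in $(j(u),j(u)+2^{i+1}]$, so the sum of $y(v)/h$ is at most $2$. These pairs also contribute $O(T\log D)$.
\item The remaining pairs. At scale $i$, divide the classes into $M/2^i$ blocks of $2^i$ consecutive classes. For $u$ in a given block, the intervals $I_v$ lie in one window of length $3\cdot2^i$. Apply (\ref{eq:mix}) to the restrictions of $x$ and $y$ to the nodes in these pairs, with $a=\theta2^{i+1}/D^2$ and $b=2^{i+1}/D^2$. A block of load $t$ contributes at most $6pt+12t/D+36\theta2^i/D$. The sum over all blocks and scales is at most $(6pD+48)T$.
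\end{enumerate}
Now (\ref{eq:flow}) gives $2M/5\le(6D^\beta+O(\log D))T$, which proves the bound for the null model.

Finally, suppose that an algorithm approximates $T^*$ within a constant factor $R\ge1$ in time $n^{O((\log n)^{2-\sigma})}$. Choose $A>\max\{1,7R/c_0\}$ and $0<\beta<\min\{\sigma,1\}$. The algorithm then distinguishes the two models with error probability $o(1)$. Its running time is $M^{o(p^{-1}\log M)}$, because $p^{-1}\log M=D^{2-\beta}$. This contradicts the planted hypothesis.

\end{document}
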